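# How much side information does a Gel'fand-Pinsker encoder need? Bounds for memoryless channels in terms of the input alphabet alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a finite memoryless classical-quantum Gel'fand-Pinsker channel whose encoder learns the state only through a description of rate $R_S$, prepared without knowledge of the message. We ask how large $R_S$ must be in order to come within $\varepsilon$ of the single-letter rate $\max(I[U;B]-I[U;S])$. For classical channels this rate is the capacity with full state information. We show that for channels with $d$ inputs and small $\varepsilon$, the worst-case answer is $d^{\Theta(1/\sqrt\varepsilon)}$. The upper bound depends neither on the number of states nor on the dimension of the output. The lower bound holds for all codes on an explicit family of classical channels. The same order governs the size of the auxiliary alphabet needed to approximate the Gel'fand-Pinsker formula.

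## 1 Introduction

Coding theorems for channels with state usually give the encoder an exact copy of the state sequence. Gel'fand and Pinsker [1] found the capacity of a classical memoryless channel under this assumption. Tan [2] treated general sequences of channels, and Boche, Cai and Nötzel [3] gave a regularized formula for memoryless channels with a quantum output.

Heegard and El Gamal [4] replaced the exact copy by a description of limited rate. Here Charlie sees the state but not the message, and sends $nR_S$ nats to the encoder, Alice. The receiver, Bob, sees only the channel output. Warsi and Coon [5] gave an information-spectrum formula for the capacity region of this model with a quantum output. Single-letter answers are known in special cases, such as a receiver who knows the state [6] and certain additive noise channels [7].

In this paper we ask how fast the rate limited problem of [4, 5] approaches the problem with full state information. In particular, is there a description rate that is good enough for *every* memoryless channel with a given input alphabet, however complicated its state may be? We first recall the two basic coding theorems.

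**Theorem 1** (Heegard and El Gamal [4]). *For a discrete memoryless channel with state, the pair $(R,R_S)$ is achievable whenever $R<I[U;Y]-I[U;\tilde S]$ and $R_S>I[S;\tilde S]$ for some choice of $p(\tilde s\mid s)\,p(u,x\mid\tilde s)$.*

**Theorem 2** ([1] and [3, Theorem 2]). *For a finite memoryless channel with state $S$ and quantum output $B$, let*
$$G=\max_{p(u,x\mid s)}\big(I[U;B]-I[U;S]\big).$$
*The maximum is attained with a finite alphabet $\mathcal U$. The rate $G$ is achievable when Alice knows the state sequence non-causally, and for a classical channel it is the capacity.*

These theorems do not suggest a uniform bound. If Charlie knew the message, rate $\ln|\mathcal X|$ would suffice, because he could send the codeword. Since he does not, one description must serve exponentially many messages. Moreover, the optimal $U$ may carry an arbitrarily large amount of information about $S$ even when the input is binary.

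The bounds on $R_S$ that follow from earlier work known to us all involve more than the input alphabet. Sending the state costs $H[S]$. Quantizing the output distributions, as Hirche and Winter [8] do for the information bottleneck, costs an amount that grows with the size of the output. Charlie could also send a whole codebook for each short block. However, the block lengths given by one-shot coding theorems [9, 10] depend on $I[U;S]$ or on the spread of the information densities.

### Our Result

Let $C(R_S)$ denote the capacity with description rate $R_S$. All logarithms are natural. We prove the following.

**Theorem 3.** *There is an absolute constant $\kappa\ge1$ such that the following hold for every $d\ge2$.*

*(a) For every finite memoryless classical-quantum channel with $d$ inputs and every integer $t\ge\ln d$,*
$$C(20^{7t})\ \ge\ G-\frac{\kappa\ln^2d}{t^2}.$$
*This rate is achieved with a symbol-by-symbol description of the state and an auxiliary random variable with at most $20^{4t}$ values.*

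*(b) For every integer $r\ge2$ there is a finite memoryless classical channel with $d$ inputs such that*
$$C(R_S)\ \le\ G-\frac1{2100\,r^2}\qquad\text{for all }R_S\le\frac{d^{\,r-2}}{32\,r}.$$

Thus for fixed $d$ the worst-case loss tends to zero, but only at the order $1/\ln^2R_S$. The next corollary restates this in terms of the loss, and draws a consequence for cardinality bounds.

**Corollary 1.** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, each of the following lies between $d^{c_1/\sqrt\varepsilon}$ and $d^{c_2/\sqrt\varepsilon}$:*

*(a) the infimum of the rates $R_S$ for which every finite memoryless channel with $d$ inputs has $C(R_S)\ge G-\varepsilon$;*

*(b) the least $L$ for which every such channel has an auxiliary $U$ with at most $L$ values and $I[U;B]-I[U;S]\ge G-\varepsilon$.*

*This holds whether the channels range over all classical-quantum channels or over classical channels only.*

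*Proof.* Both upper bounds follow from Theorem 3(a) with $t=\lceil\sqrt{\kappa/\varepsilon}\,\ln d\rceil$. For the lower bounds, take the channel of Theorem 3(b) with $r=\lfloor1/(46\sqrt{2\varepsilon})\rfloor$. For small $\varepsilon$ we have $r\ge24$, so $d^{r-2}/(32r)\ge d^{r/2}$ and $C(d^{r/2})<G-2\varepsilon$. This proves (a).

Suppose an auxiliary with $L$ values attains $G-\varepsilon$ on this channel. Round $p(u,x\mid s)$ to multiples of $1/q$, where $q=\lceil Ld/\varepsilon\rceil^4$. By Lemma 1 below, $C(Ld\ln(q+1))\ge G-2\varepsilon$ for small $\varepsilon$. Hence $Ld\ln(q+1)>d^{r/2}$, which proves (b). ∎

Two restrictions should be kept in mind. For non-commuting outputs our benchmark is the single-letter rate $G$, and we make no claim about the regularized capacity of [3]. Also, the channel in part (b) depends on $r$. It must, since a fixed finite channel needs no rate above $\ln|\mathcal S|$.

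## 2 Definitions

**Definition 1.** A *channel* consists of an input alphabet $\mathcal X=[1:d]$, a finite set $\mathcal S$ with a strictly positive distribution $p(s)$, and density operators $\rho_{x,s}$ on a finite dimensional space $B$. Over $n$ uses the states are i.i.d. and the output is $\bigotimes_i\rho_{x_i,s_i}$. The channel is *classical* if all the $\rho_{x,s}$ commute, and we then call the output $Y$. We put
$$\omega=\sum_{s,x}p(s)\rho_{x,s},\qquad\text{so that }\operatorname{Tr}\omega=d.$$
By restricting $B$ to the support of $\omega$ we may assume $\omega\succ0$.

**Definition 2.** An $(n,M_n,M_{e,n},\varepsilon_n)$ *code* consists of a map $f_{e,n}:\mathcal S^n\to[1:M_{e,n}]$ for Charlie, a possibly randomized map $f_n:[1:M_n]\times[1:M_{e,n}]\to\mathcal X^n$ for Alice, and a POVM for Bob. Its error probability, for a uniform message independent of $S^n$, is at most $\varepsilon_n$. We define $C(R_S)$ as the supremum of $\liminf\frac1n\ln M_n$ over sequences of codes with $\varepsilon_n\to0$ and $\limsup\frac1n\ln M_{e,n}\le R_S$.

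**Definition 3.** An *auxiliary* $U$ is a conditional distribution $p(u,x\mid s)$ with $u$ in a finite set. We write
$$\Psi(U)=I[U;B]-I[U;S]=H[U|S]-H[U|B],\qquad\tau_u=\sum_{s,x}p(s)p(u,x\mid s)\rho_{x,s}.$$
The same formula defines $\Psi(\mu)$ for any joint distribution $\mu$ of $(S,U,X)$. We extend it to nonnegative measures by $\Psi(c\mu)=c\Psi(\mu)$.

The letter $K$ denotes an absolute constant that may change from line to line. For positive operators, $D(\sigma\|\theta)=\operatorname{Tr}\sigma(\ln\sigma-\ln\theta)$. We write $\{O\preceq\lambda\}$ for the projection onto the eigenspaces of $O$ with eigenvalue at most $\lambda$.

## 3 Proof of Theorem 3

### 3.1 Achievability

The plan is to replace an optimal auxiliary by a random sample of its values, and then to give the sampled values a bounded number of labels. This works when $p(u\mid s)$ does not vary over too many scales as $s$ varies. We enforce that condition by appending to $U$ a noisy copy of $\ln p(U\mid S)$. The cost of doing so depends on how well Bob can estimate $\ln p(U\mid S)$. The main step is to show that the optimality of $U$ forces him to estimate it well.

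**Charlie's strategy:** Charlie will send a rounded version of the table $p(\cdot,\cdot\mid S_i)$ for each $i$.

**Lemma 1.** *Let the auxiliary alphabet have $L$ elements.*

*(i) If every $p(u,x\mid s)$ is a multiple of $1/q$, then $C(Ld\ln(q+1))\ge\Psi(U)$.*

*(ii) If $\mu$ is a nonnegative measure, $\mu'$ is a distribution and $\|\mu-\mu'\|_1=\delta$, then $|\Psi(\mu)-\Psi(\mu')|\le5\delta\ln L+4\sqrt\delta$.*

*Proof.* (i) The table $\tilde S=p(\cdot,\cdot\mid S)$ takes at most $(q+1)^{Ld}$ values, so Charlie can send $\tilde S^n$ exactly. Alice then knows the state of the memoryless channel $\rho_{x,\tilde s}=\mathbb E[\rho_{x,S}\mid\tilde S=\tilde s]$. Now $\tilde S$ is a function of $S$, and $(U,X)-\tilde S-S$ is a Markov chain. Hence $I[U;B]$ is unchanged and $I[U;\tilde S]=I[U;S]$. The claim follows from Theorem 2.

(ii) The case $\mu=0$ is trivial. Otherwise, normalizing $\mu$ changes $\Psi$ by at most $\delta\ln L$, and gives a distribution within total variation distance $\delta$ of $\mu'$. By [11, Lemma 2], at trace distance $\epsilon\le1$ a conditional entropy of $U$ changes by at most
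$$2\epsilon\ln L+(1+\epsilon)\,h\Big(\frac\epsilon{1+\epsilon}\Big)\le2\epsilon\ln L+2\sqrt\epsilon,$$
where $h$ is the binary entropy. Apply this to $H[U|S]$ and to $H[U|B]$. ∎

**Sampling the auxiliary:** The use of Poisson samples below is in the spirit of Li and El Gamal [9]. The nonnegative term $\Gamma$ will be essential later.

**Lemma 2.** *Let $V$ be an auxiliary and $\Lambda\ge d$ an integer. Suppose there are numbers $a_v>0$ such that, for all $v$ and $s$,*
$$p(v\mid s)\le a_v,\qquad\sum_{v:\,p(v\mid s)>0}a_v\le\Lambda.\tag{1}$$
*Then there is an auxiliary $U'$ with at most $\Lambda^4$ values, and with all $p(u',x\mid s)$ multiples of $\Lambda^{-6}$, such that*
$$\Psi(U')\ge\Psi(V)+\Gamma-\frac{40}{\sqrt\Lambda},\qquad\Gamma:=\sum_v\operatorname{Tr}\tau_v\big[\ln(\tau_v+\Lambda^{-4}a_v\omega)-\ln\tau_v\big]\ge0.$$

*Proof.* The operator monotonicity of the logarithm gives $\Gamma\ge0$. Let $L=\Lambda^4$ and $b_v=\Lambda^2a_v$. For $c\in[1:L]$ and each $v$, let $N_{c,v}$ be independent Poisson variables of mean $b_v/L$. Define
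$$\mu(s,c,x)=p(s)\sum_vN_{c,v}\frac{p(v,x\mid s)}{b_v},\qquad g_{c,s}=\sum_vN_{c,v}\frac{p(v\mid s)}{b_v},\qquad\sigma_c=\sum_vN_{c,v}\frac{\tau_v}{b_v}.$$
Put $g_s=\sum_cg_{c,s}$, $\sigma=\sum_c\sigma_c$ and $\tau=\sum_v\tau_v$. Then $\mathbb Eg_{c,s}=1/L$, $\mathbb E\sigma=\tau$, and
$$\Psi(\mu)=\sum_sp(s)\Big[g_s\ln g_s-\sum_cg_{c,s}\ln g_{c,s}\Big]+\Big[\sum_c\operatorname{Tr}\sigma_c\ln\sigma_c-\operatorname{Tr}\sigma\ln\sigma\Big].\tag{2}$$
We will use the Poisson identity $\mathbb E[Nf(N)]=\mathbb E[N]\,\mathbb E[f(N+1)]$.

Consider the first term of (2). By Jensen's inequality $\mathbb Eg_s\ln g_s\ge0$. Further,
$$\begin{aligned}\mathbb E\sum_cg_{c,s}\ln g_{c,s}&\overset a=\sum_vp(v\mid s)\,\mathbb E\ln\Big(g_{1,s}+\frac{p(v\mid s)}{b_v}\Big)\\&\overset b\le\sum_vp(v\mid s)\ln\Big(\frac1L+\frac{p(v\mid s)}{b_v}\Big)\overset c\le\sum_vp(v\mid s)\ln\frac{p(v\mid s)}{b_v}+\frac1\Lambda,\end{aligned}$$
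where $a$ is the Poisson identity, $b$ is Jensen's inequality, and $c$ uses $\ln(1+y)\le y$ and (1). So the first term has expectation at least $H[V|S]+\mathbb E\ln b_V-1/\Lambda$.

Consider the second term. Data processing gives $\sum_cD(\sigma_c\|\sigma_c+\Lambda^{-6}\omega)\ge D(\sigma\|\sigma+\Lambda^{-2}\omega)$. Hence this term is at least
$$\sum_c\operatorname{Tr}\sigma_c\ln(\sigma_c+\Lambda^{-6}\omega)-\operatorname{Tr}\sigma\ln(\sigma+\Lambda^{-2}\omega).$$
By the Poisson identity and operator monotonicity,
$$\begin{aligned}\mathbb E\sum_c\operatorname{Tr}\sigma_c\ln(\sigma_c+\Lambda^{-6}\omega)&=\sum_v\mathbb E\operatorname{Tr}\tau_v\ln\Big(\sigma_1+\frac{\tau_v}{b_v}+\Lambda^{-6}\omega\Big)\\&\ge\sum_v\operatorname{Tr}\tau_v\ln\tau_v+\Gamma-\mathbb E\ln b_V.\end{aligned}$$
Similarly,
$$\begin{aligned}\mathbb E\operatorname{Tr}\sigma\ln(\sigma+\Lambda^{-2}\omega)&=\sum_v\mathbb E\operatorname{Tr}\tau_v\ln\Big(\sigma+\frac{\tau_v}{b_v}+\Lambda^{-2}\omega\Big)\\&\overset a\le\operatorname{Tr}\tau\ln(\tau+2\Lambda^{-2}\omega)\overset b\le\operatorname{Tr}\tau\ln\tau+\frac2\Lambda,\end{aligned}$$
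where $a$ uses $\tau_v\preceq a_v\omega$ together with operator monotonicity and concavity, and $b$ uses $D(\tau\|\theta)\ge\operatorname{Tr}\tau-\operatorname{Tr}\theta$ and $d\le\Lambda$. Combining these bounds,
$$\mathbb E\Psi(\mu)\ge\Psi(V)+\Gamma-3/\Lambda.$$

It remains to turn $\mu$ into an auxiliary. For each $s$, normalize $\mu(s,\cdot,\cdot)$ to a distribution of $(c,x)$, choosing one arbitrarily if $g_s=0$. Round it to a distribution with entries that are multiples of $\Lambda^{-6}$. Let $\mu'$ be the resulting joint distribution with marginal $p(s)$. We have $\operatorname{Var}g_s=\sum_vp(v\mid s)^2/b_v\le\Lambda^{-2}$, and rounding costs at most $Ld\Lambda^{-6}\le1/\Lambda$ in $\ell_1$ norm. Thus $\mathbb E\|\mu-\mu'\|_1\le2/\Lambda$. By Lemma 1(ii), the total expected loss is at most
$$\frac3\Lambda+\frac{40\ln\Lambda}\Lambda+4\sqrt{\frac2\Lambda}\le\frac{40}{\sqrt\Lambda}.$$
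Some realization of $\mu'$ therefore has the required property. ∎

**Enforcing condition (1):** For an integer $t\ge1$, let $w(k)=c_t\max\{t-|k|,0\}$ on the integers, where $c_t^2=3/(2t^3+t)$. Then $\sum_kw(k)^2=1$. Let $W_t$ have distribution $w^2$, so that $|W_t|\le t-1$.

**Lemma 3.** *If $\xi$ takes finitely many integer values and is independent of $W_t$, then*
$$H[W_t+\xi]-H[W_t]\le K\|\xi\|_{5/2}^2/t^2,\qquad\text{where }\|\xi\|_{5/2}=(\mathbb E|\xi|^{5/2})^{2/5}.$$

*Proof.* Put $y=|\xi|/t$, $\eta_0=\|y\|_{5/2}^2$ and $\eta=\min\{\eta_0,1\}$. We may assume $\eta>0$. Let
$$\bar w(k)=w(k)+\sqrt{\eta/t}\;e^{-|k|/t},\qquad\psi(a,b)=a^2\ln(a^2/b^2)-a^2+b^2.$$
Since $\sum_ke^{-2|k|/t}\le2t$, we have $\sum_k\bar w(k)^2\le6$. Gibbs' inequality, applied to the law of $W_t+\xi$ and the measure $\bar w^2$, gives
$$H[W_t+\xi]-H[W_t]\le\mathbb EF(\xi),\qquad F(\xi):=\sum_k\psi\big(w(k-\xi),\bar w(k)\big).$$
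Wherever $w(k-\xi)>0$, we have $w(k-\xi)^2\le3/(2t)$ and $\bar w(k)^2\ge(\eta/t)e^{-2y-2}$. Hence
$$F(\xi)\le\ln(1/\eta)+2y+8.\tag{3}$$
If $\eta_0>1$, this gives $\mathbb EF(\xi)\le10\eta_0$ and we are done. If $\eta_0\le1$, then $\mathbb Ey^{5/2}=\eta^{5/4}$, and it suffices to show that
$$F(\xi)\le K\big(\eta+y^{5/2}\eta^{-1/4}\big).\tag{4}$$
For $y>1$ this follows from (3). For $y\le1$ we use
$$\psi(a,b)\le K\big(|a-b|^2+|a-b|^{5/2}b^{-1/2}\big).$$
This inequality is homogeneous. It holds for $b=1$ because $\psi(a,1)$ vanishes to second order at $a=1$ and grows like $2a^2\ln a$. For $|k|\le2t$,
$$|w(k-\xi)-\bar w(k)|\le2t^{-1/2}(y+\sqrt\eta),\qquad\bar w(k)\ge e^{-2}\sqrt{\eta/t}.$$
These terms contribute at most $K[(y+\sqrt\eta)^2+(y+\sqrt\eta)^{5/2}\eta^{-1/4}]$ to $F(\xi)$. For $|k|>2t$ we have $w(k-\xi)=w(k)=0$, so the remaining terms contribute at most $2\eta$. This proves (4). ∎

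Now fix an auxiliary $U$ with $\Psi(U)=G$, and let $\ell=\lfloor-\ln p(U\mid S)\rfloor$. An *estimator* is a measurement of $B$, depending on $u$, with finitely many integer outcomes $\hat\ell$. Let
$$\alpha=\inf\|\hat\ell-\ell\|_{5/2},$$
the infimum being over all estimators. It is finite because $\ell$ takes finitely many values.

For $t\ge t_0:=\lceil\ln d\rceil$, define the auxiliary $V_t=(U,J)$, where $J=\ell+W_t$ and $W_t$ is independent of everything else. Then
$$\Psi(U)-\Psi(V_t)=H[J|UB]-H[J|US]\overset a\le H[W_t+\ell-\hat\ell]-H[W_t]$$
for every estimator, where $a$ follows from data processing. By Lemma 3, $\Psi(V_t)\ge G-K\alpha^2/t^2$.

The auxiliary $V_t$ satisfies (1) with $a_{(u,j)}=e^{t-j}$ and $\Lambda=20^t$. Indeed, if $p(u,j\mid s)>0$ then $|j-\ell|\le t-1$, so $p(u,j\mid s)\le e^{-\ell}\le e^{t-j}$. Also
$$\sum_{j\ge\ell-t+1}e^{t-j}\le2e^{2t}e^{-\ell-1}\le20^t\,p(u\mid s),$$
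and summing over $u$ gives the second part of (1). Let $U_t'$ and $\Gamma_t$ be given by Lemma 2. Since $G$ is the maximum of $\Psi$,
$$G\ \ge\ \Psi(U'_t)\ \ge\ G+\Gamma_t-K\,\frac{\alpha^2+1}{t^2}\qquad\text{for all }t\ge t_0.\tag{5}$$

**Bob's estimate of $\ell$:** Inequality (5) shows that $\Gamma_t$ is small for every large $t$. We convert this into a good estimator.

**Lemma 4.** $\alpha\le K\ln d$.

*Proof.* Fix $t\ge t_0$ and a value $v=(u,j)$ of $V_t$. For $\beta>0$ put $A=\tau_v+\beta\omega$. The derivative of the logarithm at $A$ is the map
$$\mathcal D(Z)=\int_0^\infty(A+\lambda)^{-1}Z(A+\lambda)^{-1}\,d\lambda.$$
It is positive, it is self-adjoint for the trace inner product, and $\mathcal D(A)=\mathbb I$. Let $\Pi_v(\beta)=\mathcal D(\tau_v)$. Tests of this form were used for decoding by Beigi and Tomamichel [12]. We have $0\preceq\Pi_v(\beta)\preceq\mathbb I$ and $\mathbb I-\Pi_v(\beta)=\beta\mathcal D(\omega)$. Therefore
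$$\beta\frac{d}{d\beta}\operatorname{Tr}\tau_v\ln(\tau_v+\beta\omega)=\operatorname{Tr}\tau_v\big(\mathbb I-\Pi_v(\beta)\big)=\beta\operatorname{Tr}\omega\Pi_v(\beta).\tag{6}$$
Since $20<e^3$, we have $\Lambda^{-4}a_v\ge e^{-j-11t}$. Integrating (6) gives
$$\Gamma_t\ge\int_{11t}^{12t}\sum_{v=(u,j)}\operatorname{Tr}\tau_v\big(\mathbb I-\Pi_v(e^{-j-\theta})\big)\,d\theta.$$
Choose $\theta$ at which the integrand is at most $\Gamma_t/t$, and call the corresponding tests $\Pi^{(t)}_{u,j}$. They satisfy
$$\sum_{u,j}\operatorname{Tr}\tau_{(u,j)}\big(\mathbb I-\Pi^{(t)}_{u,j}\big)\overset a\le K\frac{\alpha^2+1}{t^3},\qquad\sum_{u,j}e^{-j-12t}\operatorname{Tr}\omega\Pi^{(t)}_{u,j}\overset b\le1,\tag{7}$$
where $a$ follows from (5), and $b$ follows from the second equality in (6) and $\sum_v\operatorname{Tr}\tau_v=1$.

These tests need not commute, so we combine them into one observable for each $u$:
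$$O_u=\lambda_0\mathbb I+\sum_{t\ge t_0}\sum_je^{-j-13t}\,\Pi^{(t)}_{u,j}.$$
The series converges by (7), because $\omega\succ0$. As $\sum_{t\ge1}e^{-t}<1$, we can choose $\lambda_0>0$ so that $\sum_u\operatorname{Tr}\omega O_u\le1$. Given $u$, measure $O_u$, obtain an eigenvalue $z$, and output $\hat\ell=\lceil-\ln z\rceil$.

Consider first the error in one direction. Since $e^{-\hat\ell}\le z$ and $p(u,x\mid s)e^\ell\le1$,
$$\mathbb Ee^{\ell-\hat\ell}\le\sum_u\operatorname{Tr}\omega O_u\le1,\qquad\text{so }\Pr\{\ell-\hat\ell>15t\}\le e^{-15t}.$$

For the other direction, fix $t\ge t_0$. If $\hat\ell-\ell>15t$, then $-\ln z>\ell+15t\ge J+14t$. Put $\lambda=e^{-j-14t}$. Then
$$\{O_u\preceq\lambda\}\preceq2\lambda(O_u+\lambda)^{-1}\overset a\preceq2\big(e^t\Pi^{(t)}_{u,j}+\mathbb I\big)^{-1}\overset b\preceq2\big(\mathbb I-\Pi^{(t)}_{u,j}\big)+2e^{-t}\,\mathbb I,$$
where $a$ follows from $O_u\succeq e^t\lambda\Pi^{(t)}_{u,j}$, and $b$ from the convexity of $y\mapsto(e^ty+1)^{-1}$ on $[0,1]$. Take the trace against $\tau_{(u,j)}$, sum over $(u,j)$ and use (7). Together with the first direction, this gives
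$$\Pr\{|\hat\ell-\ell|>15t\}\le K(\alpha^2+1)/t^3\qquad\text{for all }t\ge t_0.$$
Consequently
$$\alpha^{5/2}\le\mathbb E|\hat\ell-\ell|^{5/2}\le(15t_0)^{5/2}+K\sum_{t\ge t_0}t^{3/2}\,\frac{\alpha^2+1}{t^3}\le K\big(t_0^{5/2}+\alpha^2\big).$$
As $\alpha$ is finite, it follows that $\alpha\le Kt_0$, and $t_0\le3\ln d$. ∎

By (5), Lemma 4 and $\Gamma_t\ge0$, we have $\Psi(U'_t)\ge G-\kappa\ln^2d/t^2$ for an absolute constant $\kappa$. By Lemma 1(i), this rate is achievable with description rate $\Lambda^4d\ln(\Lambda^6+1)\le\Lambda^7=20^{7t}$. This proves Theorem 3(a).

### 3.2 Converse

**The channel:** Fix an integer $T$ and a finite alphabet $\Omega$, both to be chosen large. A *word of level $k$* is an element of $\Omega^{d^k}$. To *cut* a word of level $k\ge1$ in direction $x\in[1:d]$ is to split it into $d$ consecutive blocks of equal length and keep the $x$-th block.

The state $S$ has a level uniform on $[r:r+T-1]$, and is a uniform word of that level. On input $x$, the output is
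$$Y=\begin{cases}S\text{ cut in direction }x&\text{with probability }1/2,\\S&\text{with probability }1/2.\end{cases}$$
If Bob knew $S$, this would essentially be an erasure channel. As it is, the length of $Y$ tells him almost nothing about whether a cut took place.

Choose a uniform position in $S$. Let $U$ be the letter at that position, and let $X$ be the index of the block containing it. The letter $U$ always occurs in $Y$. Writing $|\cdot|$ for length, we get
$$H[U|Y]\le\mathbb E\ln|Y|=\mathbb E\ln|S|-\tfrac12\ln d.$$
As $|\Omega|\to\infty$, the letters of $S$ are distinct with probability tending to one, so $H[U|S]\to\mathbb E\ln|S|$. Hence, for fixed $T$,
$$\liminf_{|\Omega|\to\infty}G\ge\tfrac12\ln d.\tag{8}$$

We will show that a code of rate close to $\frac12\ln d$ lets Alice solve a search problem. Given short pieces of many of the states, she can name the blocks from which they came. Since each state has $d^r$ such pieces, Charlie's description must be long.

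**Making the cuts in stages:** Fix an $(n,M_n,M_{e,n},\varepsilon_n)$ code. The channel is classical, so by fixing the randomness of Alice and Bob we may assume that the encoder $f_n$ and the decoder $g_n$ are deterministic. Let $M$ be the message, and put
$$\Delta=\frac n2\ln d+\frac nT-I[M;Y^n].$$
Let $\Theta_1,\dots,\Theta_n$ be i.i.d. uniform on $[1:2r]$ and independent of $(M,S^n)$. The channel cuts coordinate $i$ when $\Theta_i\le r$. Define
$$A_j=\{i:\Theta_i=j\},\qquad F_j=A_1\cup\dots\cup A_j,\qquad\mathbf x_j=(X_i)_{i\in A_j}.$$
Let $Z_j$ be $S^n$ with each coordinate $i\in F_j$ cut in direction $X_i$. Thus $Z_0=S^n$ and $Z_r=Y^n$. We call the joint distribution of these variables the *code law*. Under it each $A_j$ has the product distribution $\pi$ in which every coordinate is included with probability $1/(2r)$.

**Lemma 5.** *We have $\Delta\ge0$. For $1\le j<r$, both $I[A_j;MZ_j]$ and $I[A_{j+1};MZ_j]$ are at most $2\Delta/j$.*

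*Proof.* We use the following form of Shearer's inequality. Let $F$ be a random set whose indicators $F(1),\dots,F(n)$ are independent, and let $E$ be any random variable. Let $\mathcal I$ be independent of $(F,E)$ and contain each $i$ with probability $\theta$. By the chain rule,
$$I[F\cap\mathcal I;E]\le I[(F(i))_{i\in\mathcal I};E\mid\mathcal I]\le\theta\sum_iI[F(i);E,F(1),\dots,F(i-1)]=\theta\,I[F;E].$$

Put $\Phi=I[F_j;MZ_j]$ and $F'=F_r\setminus F_j$. Given $(M,Z_j,F_j)$, the $\Theta_i$ are independent. They are uniform on $[1:j]$ for $i\in F_j$, and uniform on $[j+1:2r]$ otherwise. Applying the inequality to $F_j$ and to its complement gives
$$I[A_j;MZ_j]\le\frac\Phi j,\qquad I[A_{j+1};MZ_j]\le\frac\Phi{2r-j}\le\frac\Phi j,\qquad I[F';MZ_j]\le\frac{r-j}{2r-j}\,\Phi\le\frac\Phi2.\tag{9}$$
It remains to prove that $\Phi\le2\Delta$.

Let $\lambda$ be the law of a uniform word whose level is uniform on $[r-1:r+T-1]$. The law of $S$ is at most $(1+1/T)\lambda$ pointwise, and so is the law of $S$ cut in any fixed direction. Now $S^n$ is independent of $(M,F_j)$, so a union bound over the directions gives
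$$\Pr\{Z_j=z\mid M,F_j\}\le d^{|F_j|}(1+1/T)^n\lambda^{\otimes n}(z).$$
Since $M$ and $F_j$ are independent, it follows that
$$I[M;Z_j]+\Phi=I[MF_j;Z_j]\le\mathbb E|F_j|\ln d+n/T.\tag{10}$$
On the other hand, $Y^n$ is a function of $Z_j$, $F'$ and $(X_i)_{i\in F'}$. By the last inequality in (9),
$$I[M;Y^n]\le I[M;Z_j]+\Phi/2+\mathbb E|F'|\ln d.\tag{11}$$
Adding (10) and (11), and using $\mathbb E|F_j|+\mathbb E|F'|=n/2$, gives $\Phi\le2\Delta$. ∎

**Cutting the same coordinates repeatedly:** Under the code law the sets $A_j$ are disjoint, so no coordinate is cut twice. But when $\Delta$ is small, Lemma 5 says that $A_j$ and $A_{j+1}$ both look like fresh samples from $\pi$ given $(M,Z_j)$. We use this to rejoin the stages so that consecutive sets nearly coincide.

For $0<\zeta<1$, let $\pi_\zeta$ be the law of $(A,A')$, where $A\sim\pi$ and $A'$ is obtained by independently resampling each indicator of $A$ with probability $\zeta$. The next lemma is the entropic form of reverse hypercontractivity, as studied by Kamath [13] and by Beigi and Nair [14].

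**Lemma 6.** *Any two distributions $\nu,\nu'$ on the subsets of $[1:n]$ have a coupling $\chi$ with*
$$D(\chi\|\pi_\zeta)\le\frac2\zeta\big(D(\nu\|\pi)+D(\nu'\|\pi)\big).$$

*Proof.* Let $\mathcal Tg(a)=\mathbb E[g(A')\mid A=a]$. Mossel, Oleszkiewicz and Sen [15, Corollary 1.11] proved that $\|\mathcal Tg\|_q\ge\|g\|_p$ for positive $g$, whenever $q<p<1$ and $1-\zeta\le(1-p)/(1-q)$. The norms are taken with respect to $\pi$. Take $p=\zeta/2$ and $q=p/(p-1)$, so that $(1-p)/(1-q)=(1-p)^2\ge1-\zeta$. The reverse Hölder inequality then gives
$$\mathbb Ef(A)g(A')\ge\|f\|_p\|g\|_p.$$
By continuity this holds for all $f,g\ge0$.

Since $\pi_\zeta$ is strictly positive, Sinkhorn's theorem [16] gives a coupling of the form $\chi(a,a')=f(a)g(a')\pi_\zeta(a,a')$ with $f,g\ge0$. For these functions $\|f\|_p\|g\|_p\le1$. Finally,
$$D(\chi\|\pi_\zeta)=\mathbb E_\nu\ln f+\mathbb E_{\nu'}\ln g\le\frac{D(\nu\|\pi)+D(\nu'\|\pi)}p+\ln\big(\|f\|_p\|g\|_p\big),$$
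by the variational formula for relative entropy. ∎

A *path* is a sequence $(Z_0,A_1,\mathbf x_1,\dots,A_r,\mathbf x_r)$ with $Z_0\in\mathcal S^n$ and $\mathbf x_j\in[1:d]^{A_j}$, where the sets may now overlap. It determines $Z_j$ by cutting $Z_{j-1}$ on $A_j$ in the directions $\mathbf x_j$. This is always possible, because states have level at least $r$. Put $\zeta_j=1/(4\sqrt{jr})$. We define two laws on paths.

Under the law $P$, $Z_0$ is distributed as $S^n$. Independently of it, $A_1,\dots,A_r$ form a Markov chain with $(A_j,A_{j+1})\sim\pi_{\zeta_j}$. All directions are independent and uniform.

Under the law $Q$, we first draw $(M,Z_0,A_1)$ from the code law. Then we repeat the following for $j=1,\dots,r$.

1. Draw $\mathbf x_j$ from its conditional code law given $(M,Z_{j-1},A_j)$.
2. If $j<r$, let $\chi_{M,Z_j}$ be the coupling of Lemma 6, with $\zeta=\zeta_j$, between the conditional code laws of $A_j$ and of $A_{j+1}$ given $(M,Z_j)$. Draw $A_{j+1}$ from $\chi_{M,Z_j}(\cdot\mid A_j)$.

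By induction on $j$, each tuple $(M,Z_{j-1},A_j,\mathbf x_j,Z_j)$ has the same distribution under $Q$ as under the code law. In particular, $I_Q[M;\text{path}]\ge I[M;Y^n]$. Writing $D(Q\|P)$ for the divergence between the laws of the path alone, we obtain
$$\begin{aligned}D(Q\|P)&=D(Q_{M,\text{path}}\|Q_M\times P)-I_Q[M;\text{path}]\\&\overset a\le\frac n2\ln d+\sum_{j<r}\mathbb E\,D(\chi_{M,Z_j}\|\pi_{\zeta_j})-I[M;Y^n]\\&\overset b\le\Delta+\sum_{j<r}\frac2{\zeta_j}\cdot\frac{4\Delta}j\ \overset c\le\ 65\,r\Delta.\end{aligned}\tag{12}$$
Step $a$ is the chain rule: the pair $(Z_0,A_1)$ contributes zero, each $\mathbf x_j$ contributes at most $\mathbb E|A_j|\ln d=\frac n{2r}\ln d$, and $A_{j+1}$ contributes at most $\mathbb ED(\chi_{M,Z_j}\|\pi_{\zeta_j})$. Step $b$ follows from Lemmas 5 and 6, and $c$ from $\sum_{j<r}j^{-1/2}\le2\sqrt r$.

**Recovering the first cut:** Define the following event on paths:
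$$\mathcal E=\Big\{f_n\big(g_n(Z_r),f_{e,n}(Z_0)\big)\text{ agrees with }\mathbf x_1\text{ on }A_1\Big\}.$$
Under $Q$, $\mathbf x_1$ is the restriction of $f_n(M,f_{e,n}(Z_0))$ to $A_1$, and $(M,Z_r)$ is distributed as $(M,Y^n)$. Hence
$$Q(\mathcal E)\ge1-\varepsilon_n.\tag{13}$$
Under $P$ this event is unlikely unless $M_{e,n}$ is large. We prove this by repeating the experiment, a standard device for bounding the value of advice (see, for example, [17]).

**Lemma 7.** *With $L=d^{r-2}$, we have $P(\mathcal E)\le M_{e,n}^{1/L}\,e^{-n/(16r)}$.*

*Proof.* Let $A^\star=A_1\cap\dots\cap A_r$. Since $\sum_{j<r}\zeta_j\le1/2$, the coordinates belong to $A^\star$ independently, each with probability at least $1/(4r)$.

Condition on all the sets, on the levels of $Z_0$, and on the words and directions at the coordinates outside $A^\star$. For $i\in A^\star$, the $i$-th word of $Z_0$ consists of $d^r$ independent uniform pieces of equal length. The directions at $i$ form a uniform *address* in $[1:d]^r$, and the $i$-th word of $Z_r$ is the piece with that address.

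Fix an index $k\in[1:M_{e,n}]$. Then $f_n(g_n(Z_r),k)$ is a function of the addressed pieces alone. Regard it as a guess of the first digit of every address in $A^\star$. Let $h_k(Z_0)$ be the probability, over the addresses, that all these guesses are right.

The moment $\mathbb Eh_k^L$ is the probability of success in each of $L$ trials that use independent addresses and the same $Z_0$. Consider one trial, conditioned on the addresses and pieces of the earlier trials. The pairs (address, piece) are independent over $i\in A^\star$. At coordinate $i$, the address repeats an earlier one with probability at most $L/d^r\le1/4$. Otherwise the piece is uniform and independent of the address. Hence
$$\sum_z\max_x\Pr\{\text{piece}=z,\ \text{first digit}=x\}\le\frac14+\frac1d\le\frac34.$$
Optimal guessing probabilities multiply over independent coordinates, so the trial succeeds with conditional probability at most $(3/4)^{|A^\star|}$. Thus $\mathbb Eh_k^L\le(3/4)^{L|A^\star|}$.

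The conditional probability of $\mathcal E$ is therefore at most
$$\mathbb E\max_kh_k\le\Big(\sum_k\mathbb Eh_k^L\Big)^{1/L}\le M_{e,n}^{1/L}(3/4)^{|A^\star|}.$$
The lemma follows because $\mathbb E(3/4)^{|A^\star|}\le(1-\frac1{16r})^n$. ∎

**Combining the bounds:** Data processing gives $D(Q\|P)\ge Q(\mathcal E)\ln(1/P(\mathcal E))-\ln2$. By (12), (13) and Lemma 7,
$$65\,r\Delta\ \ge\ (1-\varepsilon_n)\Big(\frac n{16r}-\frac{\ln M_{e,n}}{d^{r-2}}\Big)-\ln2.$$
Take a sequence of codes with $\varepsilon_n\to0$ and description rate $R_S\le d^{r-2}/(32r)$. Then $\liminf\Delta/n\ge1/(2080r^2)$. Fano's inequality now gives
$$C(R_S)\le\frac12\ln d+\frac1T-\frac1{2080\,r^2}$$
for every $\Omega$. Choose $T$ large, and then choose $\Omega$ large according to (8). We obtain $C(R_S)\le G-1/(2100r^2)$, which proves Theorem 3(b).

## 4 Conclusion

For finite memoryless channels with $d$ inputs, a description rate of $d^{\Theta(1/\sqrt\varepsilon)}$ is sufficient, and in the worst case necessary, to come within $\varepsilon$ of the single-letter Gel'fand-Pinsker rate. In this worst-case sense, block descriptions of the state can improve on symbol-by-symbol quantization only through the constant in the exponent.

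No such bound holds for general sequences of channels with arbitrary state sets. Let the state be a uniform permutation of $\{0,1\}^n$, applied to the input block. With full state information the capacity is $\ln2$. Now fix a deterministic code and one value of Charlie's index. Because the decoding sets are disjoint, the expected number of ordered $n$-tuples of distinct messages that are all decoded correctly is at most one. So $n$ or more messages are decoded correctly with probability at most $1/n!$. The success probability is therefore at most $M_{e,n}/n!+n/M_n$, and the capacity is zero for every finite $R_S$.

Two questions remain open. The first is the constant in the exponent. The second concerns non-commuting outputs. Theorem 3(a), applied to $k$ uses of the channel, approximates the $k$-letter rate of [3] with a description rate that depends only on $d$, $k$ and $\varepsilon$. We do not know whether the dependence on $k$ can be removed.
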